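# On the eigenvalues of B-spline collocation matrices for Riesz fractional equations: an optimal distribution rate, and stability outside finitely many fractional orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Riesz fractional equation of order $\alpha\in(1,2)$ on an interval, discretized by collocation at the Greville abscissae with B-splines of degree $p\ge2$ on $n$ equal elements. Mazza, Donatelli, Manni and Speleers proved that the eigenvalues of the scaled, nonsymmetric coefficient matrices are asymptotically distributed as an explicit symbol. We show that the distances between these eigenvalues and the uniform samples of the symbol have a sum bounded independently of $n$. Hence the distribution holds with the optimal error $O(1/n)$ for Lipschitz test functions. Away from the zero of the symbol, all but a bounded number of eigenvalues lie within $O(\log n/n)$ of their samples. Two further results hold for $\alpha$ outside a finite set, which depends on $p$ and is empty for $p=2,3$. First, the matrices are invertible for large $n$, with condition number of order $n^\alpha$. Second, for solutions that are smooth up to the boundary, the method converges in the maximum norm with the sharp order $p+2-\alpha$ for even $p$ and $p+1-\alpha$ for odd $p$, as suggested by the experiments of those authors.

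## 1. Introduction

Fractional diffusion operators are nonlocal, so their discretization produces dense matrices. On uniform meshes these matrices are close to Toeplitz matrices, and fast solvers are designed by reading their eigenvalues off a symbol. It is therefore useful to know how accurate this reading is. We study the question for the problem
$$
Lu=s\ \text{ in }(0,1),\qquad u=0\ \text{ in }\mathbb R\setminus(0,1),\qquad L:=\frac{{}_0D_x^\alpha+{}_xD_1^\alpha}{2\cos(\pi\alpha/2)},\tag{1.1}
$$
where $\alpha\in(1,2)$ and the derivatives are of Riemann–Liouville type.

Collocation at the Greville abscissae, with splines of degree $p\ge2$ and class $C^{p-1}$ on $n$ equal elements, gives a matrix $A_n$ of size $N:=n+p-2$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $n^{-\alpha}A_n$, ordered by increasing real part. Mazza, Donatelli, Manni and Speleers [1, Theorem 6.5] found a function $f=f^{p,\alpha}$ such that
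$$
\frac1N\sum_{j=1}^N\Phi(\lambda_j)-\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(f(\theta))\,d\theta\longrightarrow0\tag{1.2}
$$
for every continuous $\Phi$ with compact support. This relation has no rate, leaves $o(n)$ eigenvalues uncontrolled, and does not imply that $A_n$ is invertible. The approximation order was investigated in [1] by experiments only.

Distribution results of the same kind were subsequently obtained for Caputo derivatives [2] and for the Galerkin method [3]. For Riesz–Caputo problems, Pellegrino, Pitolli and Sorgentone [4] proved convergence of Greville collocation in the $C^1$ norm, with order $2-\alpha$ in our range of $\alpha$, under a boundedness hypothesis on the discrete solutions. On closed curves, where there are no boundary B-splines, the stability and the orders of spline collocation are classical [5, 6].

On the matrix side, a perturbation of bounded trace norm moves only boundedly many eigenvalues of a Hermitian matrix a *fixed* distance away from its spectral interval [7]. Criteria for uniform convergence to the samples of a symbol are given in [8, 9], and individual eigenvalues of Hermitian Toeplitz matrices are described in [10, 11]. These results do not give the estimates below. The matrix $A_n$ is not Hermitian, and $f$ has a fractional singularity and need not be monotone on $[0,\pi]$.

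Let $f_1^*\le\dots\le f_N^*$ be the samples $f(j\pi/(N+1))$, $1\le j\le N$, in increasing order. We prove the following, with constants that may depend on $p$ and $\alpha$.

- **(a)** For all $p\ge2$ and $\alpha\in(1,2)$, we have $\sum_j|\lambda_j-f_j^*|\le C$. The error in (1.2) is thus $O(1/n)$ for Lipschitz $\Phi$, which is optimal (Theorem 5.2 and Corollary 5.3).
- **(b)** For all such $p,\alpha$ and every $\delta>0$, we have $|\lambda_j-f_j^*|\le C_\delta\log n/n$ for all but $C_\delta$ of the indices with $f_j^*\ge\delta$ (Theorem 5.2).
- **(c)** For each $p$ there is a finite set $\mathcal X_p\subset(1,2)$, empty for $p=2,3$, with the following property. If $\alpha\notin\mathcal X_p$, then $A_n$ is invertible for large $n$, its condition number has order $n^\alpha$, and its smallest eigenvalues converge to those of (1.1) (Theorem 6.5).
- **(d)** If $\alpha\notin\mathcal X_p$ and $u$ is smooth on $[0,1]$, the approximation orders suggested in [1] hold and are sharp (Theorem 7.2).

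We do not know whether $\mathcal X_p$ is empty for $p\ge4$.

For (a) and (b) we compare $n^{-\alpha}A_n$ with a matrix of the $\tau$ algebra [12] and count the zeros of a perturbation determinant, a classical technique [13]. The main step is to continue this determinant analytically across the spectrum, up to an exponentially small error. For (c) we reduce stability to a half-line problem, as is customary for finite section methods [14]. We solve that problem at $\alpha=2$ by counting zeros of splines, in the spirit of [15], and then use analyticity in $\alpha$. For $p=2,3$ we use a discrete maximum principle, as is done for low-order schemes [16].

Section 2 collects the tools, and Section 3 describes the matrices. The determinant is studied in Section 4 and applied to the eigenvalues in Section 5. Sections 6 and 7 treat conditioning and approximation order. Section 8 lists what remains open.

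## 2. Preliminaries

Throughout, $n\ge2p$ and $M:=N+1$. Positive constants $c,C$ may change from line to line and never depend on $n$. We write $X\asymp Y$ when $cY\le X\le CY$.

### 2.1. Fractional derivatives

Functions on an interval are extended by zero. If $u$ is bounded and has a Lipschitz derivative near $x$, the Riesz operator is given by (see [17])
$$
Lu(x)=c_\alpha\int_0^\infty\frac{2u(x)-u(x+y)-u(x-y)}{y^{1+\alpha}}\,dy,\qquad c_\alpha:=\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}{\pi}.\tag{2.1}
$$
We use (2.1) on the whole line, where $L$ has the Fourier multiplier $|\theta|^\alpha$. Outside the support of $u$,
$$
Lu(x)=-c_\alpha\int u(y)|x-y|^{-1-\alpha}\,dy.\tag{2.2}
$$
Let $u$ be a continuous, compactly supported piecewise polynomial, and let $[u^{(k)}]_a$ be the jump of $u^{(k)}$ at $a$. Fractional differentiation of truncated powers gives
$$
Lu(x)=\frac1{2\cos(\pi\alpha/2)}\sum_a\sum_{k\ge1}[u^{(k)}]_a\frac{\operatorname{sign}(x-a)^{k+1}|x-a|^{k-\alpha}}{\Gamma(k+1-\alpha)}.\tag{2.3}
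$$

### 2.2. Spectral tools

Let $\|\cdot\|_{1,*}$ be the trace norm. The inequality $|\det(I+X)|\le\prod_j(1+\sigma_j(X))$, where $\sigma_j$ are the singular values [18], implies
$$
|\det(I+X+X')|\le e^{\|X\|_{1,*}}\,(1+\|X\|+\|X'\|)^{\operatorname{rank}X'}.\tag{2.4}
$$
The next lemma is a standard form of Backlund's argument; compare [19, §§3.9 and 9.4].

**Lemma 2.1.** *Fix $0<a<1$. Let $g$ be meromorphic near the closed unit disc, with poles $\pi_1,\dots,\pi_P$ in it. Suppose that the mean of $\log^+|g|$ on the unit circle is at most $\Lambda$, where $\Lambda\ge1$. Suppose also that $|g(z_0)|\ge e^{-\Lambda}$ at a point with $|z_0|\le a$ and at distance at least $1/8$ from the poles. Then, for $|z|\le a$,*
$$
g(z)=e^{H(z)}\frac{\prod_l(z-z_l)}{\prod_j(z-\pi_j)},\qquad |\operatorname{Re}H|+|H'|\le C(\Lambda+P),
$$
*with at most $C(\Lambda+P)$ points $z_l$, all in the unit disc. In particular, $\arg g$ changes by at most $C(\Lambda+P)$ along any segment in $|z|\le a$ free of zeros and poles.*

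*Proof.* The function $g_1:=g\prod_j(z-\pi_j)$ is holomorphic. By subharmonicity, $\log|g_1|\le C(\Lambda+P)$ on each smaller disc. Moreover, $\log|g_1(z_0)|\ge-C(\Lambda+P)$. Jensen's formula bounds the number of zeros in $|z|\le(1+a)/2$. Divide them out and apply the Borel–Carathéodory inequality to the logarithm of the quotient. ∎

Let $0<\mu_1\le\mu_2\le\cdots$ be the eigenvalues of (1.1), that is, those of the form $\frac1{2\pi}\int|\theta|^\alpha|\hat u|^2d\theta$ on functions supported in $[0,1]$. Let $T_N(g)$ be the Toeplitz matrix generated by $g$.

**Theorem 2.2** (Parter, Widom [20, 21]). *Let $g$ be even and continuous on $[-\pi,\pi]$, positive except at $0$, with $g(\theta)/|\theta|^\alpha\to1$ as $\theta\to0$. For fixed $j$, the $j$-th smallest eigenvalue of $N^\alpha T_N(g)$ tends to $\mu_j$.*

### 2.3. B-splines

We rescale $[0,1]$ to $[0,n]$. For $0\le j\le M$, let $b_j$ be the B-spline of degree $p$ with knots $j-p,\dots,j+1$, each replaced by its nearest point in $[0,n]$. The Greville abscissa $\eta_j$ is the mean of its $p$ inner knots. The splines vanishing at $0$ and $n$ are spanned by $b_1,\dots,b_N$.

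Let $\phi$ be the centered cardinal B-spline, so that $\hat\phi(\theta)=(\sin(\theta/2)/(\theta/2))^{p+1}$. With $\bar\eta_j:=j-(p-1)/2$,
$$
b_j=\phi(\cdot-\bar\eta_j),\qquad \eta_j=\bar\eta_j,\qquad p\le j\le n-1.
$$
We use the following facts, valid in every degree [22, 23].

- B-splines form a nonnegative partition of unity and are locally linearly independent. The maximum norms of a spline and of its coefficient sequence are equivalent, with constants depending only on the degree.
- A combination of $k$ B-splines has at most $k-1$ sign changes.
- Interpolation by $k$ consecutive B-splines at increasing points is uniquely solvable if the $j$-th point is interior to the $j$-th support (Schoenberg–Whitney).
- The values of a centered cardinal B-spline at the integers are the Fourier coefficients of a strictly positive function.

## 3. The collocation matrices and their symbol

After rescaling,
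$$
B_n:=n^{-\alpha}A_n=[Lb_j(\eta_i)]_{i,j=1}^N.
$$
By [1, Theorems 5.1 and 5.3], the numbers $\hat f_k:=L\phi(k)$ are the Fourier coefficients of the even function
$$
f(\theta)=\sum_{l\in\mathbb Z}|\theta+2l\pi|^\alpha\hat\phi(\theta+2l\pi),
$$
and on $[-\pi,\pi]$ we have $f(\theta)\ge|\theta|^\alpha\hat\phi(\theta)$ and $f(\theta)\asymp|\theta|^\alpha$.

Put $m:=p+1$ for odd $p$ and $m:=p+2$ for even $p$. The terms with $l\ne0$ add up to
$$
(2\sin(\theta/2))^{p+1}\sum_{k\ge1}(-1)^{k(p+1)}\big[(2k\pi+\theta)^{\alpha-p-1}+(-1)^{p+1}(2k\pi-\theta)^{\alpha-p-1}\big],
$$
which is even and holomorphic for $|\theta|<2\pi$. Expanding at $0$ gives
$$
f(\theta)=|\theta|^\alpha\hat\phi(\theta)+\kappa\theta^m+O(\theta^{m+2}),\qquad\kappa>0.\tag{3.1}
$$
The function $f$ is analytic on $(0,2\pi)$ and symmetric about $\pi$. Hence $F(x):=f(\arccos x)$ is holomorphic near $[-1,1)$, and
$$
F(x)=(2-2x)^{\alpha/2}(1+o(1))\quad\text{as }x\to1,\ \operatorname{Re}x<1.\tag{3.2}
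$$

Let $\mathcal R:=[0,\max f]$. Let $\Sigma$ be the finite set consisting of $0$ and the critical values of $f$ on $(0,\pi]$. The limiting density is
$$
\varrho(t):=\frac1\pi\sum_{\theta\in(0,\pi):\,f(\theta)=t}\frac1{|f'(\theta)|},\qquad t\notin\Sigma.
$$
It satisfies $\varrho\ge c$ on $\mathcal R\setminus\Sigma$. Within $\mathcal R$, on either side of a point $t'\in\Sigma$, we have $\varrho(t)\asymp|t-t'|^{-\beta}$ for some $\beta\in[0,1)$. At $t'=0$ the exponent is $1-1/\alpha$.

Since $f$ has finitely many intervals of monotonicity, an interval $I$ contains $M\int_I\varrho+O(1)$ samples $f_j^*$. Thus the number $\mathcal N(t,h)$ of samples in $[t-h,t+h]$ satisfies
$$
\mathcal N(t,h)\le C\big(1+nh\operatorname{dist}(t,\Sigma)^{-\beta}\big),\qquad t\in\mathcal R,\tag{3.3}
$$
for some $\beta<1$. For small $t$ and $h$ one can take $\beta=1-1/\alpha$.

We now isolate the boundary terms. Let $B_\infty:=[Lb_j(\eta_i)]_{i,j\ge1}$ be the analogous matrix on $[0,\infty)$. Put $T:=[\hat f_{i-j}]_{i,j\ge1}$ and $T_N:=T_N(f)$. The entries of $B_\infty-T$ vanish for $i,j\ge p$, so
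$$
B_\infty=T+UV^T.
$$
Here $U$ and $V$ have $2p-2$ columns. These are the unit vectors $e_1,\dots,e_{p-1}$, the first $p-1$ columns of $B_\infty-T$, and the remaining parts of its first $p-1$ rows.

By (2.2), each of these columns has the form $v_i=\int(i-y)^{-1-\alpha}d\nu(y)$ for large $i$, with a compactly supported signed measure $\nu$. In particular, $v_i=O(i^{-1-\alpha})$. Splitting the integral $\Gamma(1+\alpha)x^{-1-\alpha}=\int_0^\infty s^\alpha e^{-sx}ds$ at $s=1$, we get, for all $i$,
$$
v_i=v_i^0+\int_0^1e^{-si}\rho(s)\,ds,\qquad|v_i^0|\le Ce^{-i},\quad|\rho(s)|\le Cs^\alpha.\tag{3.4}
$$
The sequence $(\hat f_i)_{i\ge0}$ has the same form.

Let $P$ denote truncation to the first $N$ entries, and let $J$ be the flip $(Jv)_i=v_{M-i}$. Both $B_n$ and $T_N$ commute with $J$, and
$$
B_n=T_N+U_nV_n^T+Z_n,\qquad U_n:=[PU,\ JPU],\quad V_n:=[PV,\ JPV].\tag{3.5}
$$
The entries of $Z_n$ are $O(n^{-1-\alpha})$. They vanish unless one index is less than $p$ and the other is greater than $M-p$.

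## 4. Properties of the perturbation determinant

Let $\theta_j:=j\pi/M$ and $x_j:=\cos\theta_j$, and let $S:=[\sqrt{2/M}\sin(i\theta_j)]_{i,j=1}^N$ be the orthogonal sine transform. Define
$$
\tau:=S\operatorname{diag}(f(\theta_j))S,\qquad K:=B_n-\tau,\qquad\Delta(z):=\frac{\det(B_n-zI)}{\det(\tau-zI)}.
$$
We also use the open set and the two measures
$$
\mathcal O:=\{\cos\theta:|\operatorname{Im}\theta|<\tfrac12\}\cap\{\operatorname{Re}x<1\},\qquad\sigma^\pm:=\frac2M\sum_{j:\,(-1)^{j+1}=\pm1}\sin^2\theta_j\,\delta_{x_j}.
$$

**Lemma 4.1.** *We have $\|K\|_{1,*}\le C$. Moreover, there are holomorphic functions $W^\pm$ on $\mathcal O$, whose values are Hilbert space operators of rank at most one, such that $\|W^\pm(x)\|\le C|1-x|^{(\alpha-3)/2}$ and*
$$
\Delta(z)=\prod_\pm\det(I+G^\pm(z)),\qquad G^\pm(z):=\int\frac{W^\pm(x)}{F(x)-z}\,d\sigma^\pm(x).\tag{4.1}
$$

*Proof.* Say that $v\in\mathbb R^N$ is represented by functions $v^\pm$, holomorphic in $\mathcal O$, if
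$$
(Sv)_j=\sqrt{2/M}\,\sin\theta_j\,v^\pm(x_j),
$$
with the upper sign for odd $j$. Then $Jv$ is represented by $\pm v^\pm$. The unit vector $e_i$ is represented by the Chebyshev polynomial of the second kind of degree $i-1$, which is bounded by $ie^{i/2}$ in $\mathcal O$.

For $0<s\le1$, put
$$
a_s:=\Big(\frac{\sinh s(M-i)}{\sinh sM}\Big)_{i=1}^N,\qquad g_s:=(e^{-si})_{i=1}^N=a_s+e^{-sM}Ja_s.
$$
Since $\operatorname{tridiag}(-1,2\cosh s,-1)\,a_s=e_1$, the vector $a_s$ is represented by $1/(2\cosh s-2x)$. In $\mathcal O$ we therefore have
$$
|a_s^\pm(x)|+|g_s^\pm(x)|\le\frac{C}{s^2+|1-x|}.
$$
By (3.4) and $\alpha>1$, the columns of $U_n$ and $V_n$ have uniformly bounded representatives. By (3.5), $B_n-T_N$ is then a sum of boundedly many products $v\tilde v^T$ of such vectors.

Next,
$$
\tau_{ij}=\sum_{l\in\mathbb Z}(\hat f_{i-j+2lM}-\hat f_{i+j+2lM}),
$$
so $T_N-\tau$ is linear in $(\hat f_k)$. We insert (3.4).

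The exponentially decaying part gives entries bounded by $C(e^{-i-j}+e^{-(M-i)-(M-j)})$. This matrix has the form $X+JX'J$ with $|X_{ij}|+|X'_{ij}|\le Ce^{-i-j}$. Write
$$
X=\sum_i(e^{-3i/4}e_i)\Big(e^{3i/4}\sum_jX_{ij}e_j\Big)^T,
$$
and likewise for $X'$. The representatives of both factors decay exponentially in $i$.

The sequence $e^{-s|k|}$ contributes $a_sg_s^T+Ja_s(Jg_s)^T$. Indeed, column $j$ of its contribution is a combination of $e^{\pm si}$ for $0\le i\le M$, with values $e^{-sj}$ at $i=0$ and $e^{-s(M-j)}$ at $i=M$. Furthermore,
$$
\int_0^1\frac{s^\alpha\,ds}{(s^2+|1-x|)^2}\le C|1-x|^{(\alpha-3)/2}.
$$

Altogether, $K=\int v_\omega\tilde v_\omega^T\,d\nu(\omega)$ for a positive measure $\nu$, with
$$
\int\big(|v_\omega^\pm(x)|^2+|\tilde v_\omega^\pm(x)|^2\big)\,d\nu(\omega)\le C|1-x|^{(\alpha-3)/2}.
$$
Because $K$ commutes with $J$, the matrix $SKS$ splits into two blocks, with odd and with even indices. Each block is a product of two operators through $L^2(\nu)$, whose squared Hilbert–Schmidt norms are at most $CM^{-1}\sum_j\theta_j^{\alpha-1}\le C$. This bounds $\|K\|_{1,*}$. Finally, the identity $\det(I+XX')=\det(I+X'X)$ gives (4.1) with $W^\pm(x)=\tilde v^\pm(x)\otimes v^\pm(x)$. ∎

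From now on we fix an exponent
$$
\tfrac12<\gamma<\tfrac1\alpha,
$$
which is possible because $\alpha<2$. We first control $\Delta$ away from the positive axis.

**Lemma 4.2.** *Fix $\epsilon>0$.*

1. *If $z_1\ne0$ and $\operatorname{Im}z_1\ge\epsilon|z_1|$, then the disc $|z-z_1|\le\frac14\operatorname{Im}z_1$ contains a point where $\log|\Delta|\ge-C_\epsilon(1+|z_1|^{-\gamma})$.*
2. *If $0<\epsilon t\le y_1$ and $\Delta$ has no zero on the ray $\{t+\mathrm iy:y\ge y_1\}$, then $\arg\Delta$ changes by at most $C_\epsilon(1+y_1^{-\gamma})$ along this ray.*

*Proof.* Outside any fixed sector around the positive axis, $|f(\theta)-z|\ge c(\theta^\alpha+|z|)$ for $\theta\in[0,\pi]$. There,
$$
\|G^\pm(z)\|_{1,*}\le\frac CM\sum_j\frac{\theta_j^{\alpha-1}}{\theta_j^\alpha+|z|}\le C\log(1+1/|z|).
$$
Thus $|\Delta(z)|\le(1+1/|z|)^C$ there, and $|\Delta(z)-1|\le1/2$ for large $|z|$, uniformly in $n$. In part 1 we may therefore assume $|z_1|\le C$.

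Choose $\gamma'\in(1/2,\gamma]$ so close to $1/2$ that the sector $|\arg(-z)|<\pi/(2\gamma')$ contains all the discs $|z-z_1|\le\frac12\operatorname{Im}z_1$. The map $w=(-z)^{-\gamma'}$ takes this sector onto the right half-plane. For suitable $C$ and $k$, the function $g:=\Delta/(C(1+w)^k)$ is bounded by $1$ there. Also, $|g(w_*)|\ge c$ at a fixed small $w_*>0$.

Let $w_1$ be the image of $z_1$. The image of the disc in part 1 contains a hyperbolic disc of fixed radius about $w_1$. By the formula for the Green function of the half-plane, the harmonic measure of that disc at $w_*$ is at least
$$
c\,\frac{\operatorname{Re}w_1}{|w_1+w_*|^2}\ge\frac{c}{|w_1|}.
$$
The two-constants theorem shows that the maximum of $\log|g|$ on the disc is at least $-C|w_1|$. This proves part 1.

For part 2, apply Lemma 2.1, with $a=1/2$, to the discs of center $t+\mathrm iy$ and radius $y/2$, where $y=(5/4)^ly_1$, $l\ge0$. Each contributes $O(1+y^{-\gamma})$. We stop when $y$ is so large that $|\Delta-1|\le1/2$ on the rest of the ray, and sum. ∎

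On $\mathcal R$ the function $\Delta$ has up to $N$ poles. The next proposition removes them at the price of an exponentially small error.

**Proposition 4.3.** *For each $t_0\in(0,\max f]$ there are $r\in(0,t_0/2)$, integers $q,k\ge1$ and constants $A,c>0$, independent of $n$, with the following property. Let $\mathcal D$ be the component of $\{|z-t_0|\le r\}\setminus\mathcal R$ containing the upper half-disc. On $\mathcal D$, let $\zeta:=((z-t_0)/r)^{1/q}$ be the principal root, and put*
$$
\varepsilon(z):=\big(e^{cn\operatorname{dist}(z,\mathcal R)}-1\big)^{-1}.
$$
*For each $n$ there is a function $D$ such that $\zeta^kD(\zeta)$ is holomorphic near $|\zeta|\le1$, is bounded by $A$ on this disc, and*
$$
|\Delta(z)-D(\zeta)|\le A|\zeta|^{-k}\,\varepsilon(z)(1+\varepsilon(z))^k,\qquad z\in\mathcal D.\tag{4.2}
$$
*Moreover, there is $t_*>0$ such that for $t_0\le t_*$ one can take $q=1$, $r=c_1t_0$ and $A=t_0^{-k}$, with $c,c_1,k$ independent of $t_0$.*

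*Proof.* Surround the finitely many solutions of $F=t_0$ in $[-1,1)$ by small disjoint closed discs in $\mathcal O$. We choose them so that $F$ is holomorphic on them, with $F\ne t_0$ and $F'\ne0$ except possibly at the centers. Let $O$ be their union, and let $I$ be the part of $[-1,1]$ in the concentric discs of half the radius.

Take $r$ small, with $t_0+r<\max f$ if $t_0<\max f$. For $|z-t_0|\le2r$, we then have $|F-z|\ge c$ on $\partial O$ and on $[-1,1]\setminus I$. The roots $y_\nu(z)$ of $F=z$ in $O$ are constant in number, lie in the concentric discs of a quarter of the radius, and are simple for $z\ne t_0$.

For $x\in I$ and $z\in\mathcal D$, the residue theorem gives
$$
\frac{W^\pm(x)}{F(x)-z}=\frac1{2\pi\mathrm i}\oint_{\partial O}\frac{W^\pm(y)\,dy}{(F(y)-z)(y-x)}+\sum_\nu\frac{W^\pm(y_\nu)}{F'(y_\nu)(x-y_\nu)}.
$$
With $\mathfrak m^\pm(y):=\int(x-y)^{-1}d\sigma^\pm(x)$, it follows that
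$$
G^\pm(z)=G_0^\pm(z)+\sum_\nu\frac{W^\pm(y_\nu)}{F'(y_\nu)}\Big(\mathfrak m^\pm(y_\nu)-\int_{[-1,1]\setminus I}\frac{d\sigma^\pm(x)}{x-y_\nu}\Big).\tag{4.3}
$$
Here $G_0^\pm$ consists of the contour term integrated over $I$ and of the part of (4.1) outside $I$. It is holomorphic in the whole disc $|z-t_0|<2r$, with trace norm bounded uniformly in $n$.

Write $y=(\omega+\omega^{-1})/2$ with $|\omega|<1$. Evaluating $e_1^T(a_s\pm Ja_s)$ in the sine basis, and continuing analytically from $\omega=e^{-s}$, we find
$$
\mathfrak m^\pm(y)=-\frac{\omega\pm\omega^{M-1}}{1\pm\omega^M},\qquad\text{hence}\qquad|\mathfrak m^\pm(y)+\omega|\le\frac{2|\omega|^N}{1-|\omega|^N}.\tag{4.4}
$$
For $z\in\mathcal D$ we have $y_\nu\notin[-1,1]$. The corresponding $\omega_\nu(z)$ are holomorphic there and solve the analytic equation $F((\omega+\omega^{-1})/2)=z$. By Puiseux's theorem, for suitable $q$ and small $r$, both $\omega_\nu$ and $y_\nu$ extend holomorphically in $\zeta$ to a neighborhood of $|\zeta|\le1$. Also, $1/F'(y_\nu)$ has at most a pole at $\zeta=0$.

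For $z\in\mathcal D$, write $\omega_\nu=e^{\mathrm i\vartheta}$. Then $f(\vartheta)=z$, and
$$
\operatorname{dist}(z,\mathcal R)\le|f(\vartheta)-f(\operatorname{Re}\vartheta)|\le C\operatorname{Im}\vartheta.
$$
Thus (4.4) gives $|\mathfrak m^\pm(y_\nu)+\omega_\nu|\le2\varepsilon(z)$.

In (4.3), replace $\mathfrak m^\pm(y_\nu)$ by $-\omega_\nu+\epsilon_\nu^\pm$, where the $\epsilon_\nu^\pm$ are independent variables. Since $W^\pm$ has rank at most one, the product in (4.1) becomes a polynomial that is affine in each variable. By (2.4), it is bounded by $C|\zeta|^{-k}$ on the unit polydisc, and so are its coefficients. Let $D$ be its constant term. Then (4.2) follows after enlarging $A$ and $k$.

Finally, let $t_0$ be small and put $\theta_0:=t_0^{1/\alpha}$. There is a single solution $x_0$ of $F=t_0$, and $1-x_0\asymp\theta_0^2$. Take $O$ of radius $(1-x_0)/2$. By (3.2), as $t_0\to0$,
$$
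F(1-(1-x_0)w)/t_0\longrightarrow w^{\alpha/2}
$$
locally uniformly in $\operatorname{Re}w>0$. So we can take $r=c_1t_0$ and $q=1$. We then have $|F-z|\ge ct_0$ on $\partial O$, and $|F(\cos\theta)-z|\ge c(\theta^\alpha+t_0)$ for $\cos\theta\notin I$. Since $\sigma^\pm(I)\le C\theta_0^3$,
$$
\|G_0^\pm\|_{1,*}\le C\theta_0^3\,\frac{\theta_0^{\alpha-3}}{t_0}+C\log(1/t_0)\le C\log(1/t_0).
$$
The modified rank-one terms are bounded by a fixed power of $1/t_0$, and the bound on $f'$ used above is uniform. Now (2.4) gives the last assertion. ∎

## 5. Eigenvalues of $n^{-\alpha}A_n$

We call a disc $|z-t_0|\le r$ from Proposition 4.3 a *cell*, and the real interval $|t-t_0|\le r/8$ its *core*. Cover $[t_*,\max f]$ by finitely many cores, and cover $(0,t_*]$ by cores whose centers form a geometric sequence. Put $\Lambda_0:=1+t_0^{-\gamma}$. Over this fixed family of cells, $r\asymp t_0$, $\log A\le C\Lambda_0$, and all other constants are uniform.

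Consider one cell. By Lemma 4.2, there is a point within $r/16$ of $t_0+\mathrm ir/4$ where $|\Delta|\ge e^{-C\Lambda_0}$. Suppose that $nr\ge C_1\Lambda_0$, with $C_1$ large. Then (4.2) gives a lower bound of the same form for $D$ at that point. Lemma 2.1, with $a=2^{-1/q}$, yields
$$
\zeta^kD(\zeta)=e^{H(\zeta)}\prod_l(\zeta-\zeta_l),\qquad|\operatorname{Re}H|+|H'|\le C\Lambda_0,\qquad|\zeta|\le2^{-1/q},\tag{5.1}
$$
with at most $C\Lambda_0$ factors. Let $\mathcal Z$ be the list consisting of $t_0$ and the points $z_l:=t_0+r\zeta_l^q$. Since $|\zeta-\zeta_l|\ge|z-z_l|/(qr)$,
$$
|D(\zeta)|\ge e^{-C\Lambda_0}\prod_{z'\in\mathcal Z}\frac{|z-z'|}{2r},\qquad z\in\mathcal D,\quad|z-t_0|\le r/2.\tag{5.2}
$$
If instead $nr<C_1\Lambda_0$, let $\mathcal Z$ consist of $t_0$ alone. In both cases, define on the core
$$
\Lambda(t):=\Lambda_0+\sum_{z'\in\mathcal Z}\log\frac{2r}{|t-\operatorname{Re}z'|}.
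$$
This function controls the difference of the counting functions,
$$
\xi(t):=\#\{j:\operatorname{Re}\lambda_j<t\}-\#\{j:f_j^*<t\}.
$$

**Lemma 5.1.** *There is $C_2$ such that, for all but finitely many $t\ge1/n$ in each core,*
$$
|\xi(t)|\le C\big(\Lambda(t)+\mathcal N(t,h(t))\big),\qquad h(t):=\min\{C_2\Lambda(t)/n,\ r/2\}.
$$

*Proof.* We exclude the real parts of the $\lambda_j$, of the $f_j^*$ and of the points of $\mathcal Z$. Since $B_n$ is real, $\pi\xi(t)$ is the change of $\arg\Delta$ from $t$ to $t+\mathrm i\infty$. Write $h=h(t)$, and note that $nh\ge c$. We first prove two claims:

- the change of $\arg\Delta$ above $t+\mathrm ih/4$ is $O(\Lambda(t))$;
- $|\Delta|\ge e^{-C\Lambda(t)}$ at some point within $h/16$ of $t+\mathrm ih/4$.

If $h=r/2$, both follow from Lemma 4.2.

Otherwise $nr\ge2C_2\Lambda_0$, so (5.1) and (5.2) are available when $C_2$ is large. For large $C_2$, (4.2) and (5.2) give $|\Delta/D-1|\le1/2$ on the segment from $t+\mathrm ih/4$ to $t+\mathrm ir/8$. This proves the second claim.

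In the $\zeta$-plane, the segment becomes an arc of a curve $\operatorname{Re}\zeta^q=\text{const}$. Such an arc meets a line in at most $q$ points, unless it is contained in that line. Hence the argument of each linear factor in (5.1), and of $\zeta$, changes by $O(1)$. So $\arg\Delta$ changes by $O(\Lambda_0)$ along the segment. Lemma 4.2 handles the rest of the ray, which proves the first claim.

Now consider the circle $|z-t|=h$. By Proposition 4.3 and conjugation symmetry,
$$
\log^+|\Delta(z)|\le C\Lambda_0+C\log\frac r{|z-t_0|}+C\log\Big(1+\frac1{n|\operatorname{Im}z|}\Big).
$$
The mean of $\log|z-t_0|$ on this circle is at least $\log|t-t_0|$. As $nh\ge c$, the mean of $\log^+|\Delta|$ is therefore $O(\Lambda(t))$. The poles in the disc are real, and there are at most $\mathcal N(t,h)$ of them. Lemma 2.1 and the second claim now bound the change of $\arg\Delta$ from $t$ to $t+\mathrm ih/4$. ∎

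This leads to our main result.

**Theorem 5.2.** *Let $p\ge2$ and $\alpha\in(1,2)$.*

1. *There is $C=C(p,\alpha)$ such that, for all $n\ge2p$,*
$$
\sum_{j=1}^N|\lambda_j-f_j^*|\le C.
$$
2. *For every $\delta>0$ there is $C_\delta=C(p,\alpha,\delta)$ such that, for all $n\ge2p$,*
$$
|\lambda_j-f_j^*|\le C_\delta\frac{\log n}{n}
$$
*for all indices $j$ with $f_j^*\ge\delta$, with at most $C_\delta$ exceptions.*

*Proof.* We may assume that $n$ is large. In a Schur basis $(u_j)$ of $B_n$ we have $\lambda_j=u_j^*\tau u_j+u_j^*Ku_j$, and the first term lies in $\mathcal R$. As in [7], this gives
$$
\sum_j\operatorname{dist}(\lambda_j,\mathcal R)\le\|K\|_{1,*}\le C.\tag{5.3}
$$

*Part 1.* By (5.3), $\sum_j|\operatorname{Im}\lambda_j|\le C$. Since both sequences are ordered,
$$
\sum_j|\operatorname{Re}\lambda_j-f_j^*|=\int_{\mathbb R}|\xi(t)|\,dt.
$$
The integral outside $\mathcal R$ is bounded by (5.3). The integral over $[0,1/n]$ is at most $N/n$. On the rest of $\mathcal R$, Lemma 5.1 and (3.3) give
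$$
|\xi(t)|\le C\Lambda(t)\operatorname{dist}(t,\Sigma)^{-\beta}\quad\text{almost everywhere}.
$$
On the finitely many cores covering $[t_*,\max f]$, the function $\Lambda$ is a bounded constant plus boundedly many logarithms. As $\beta<1$, these cores contribute $O(1)$ by Hölder's inequality.

On a core of the geometric sequence, $\int\Lambda\le Cr\Lambda_0\le Ct_0^{1-\gamma}$, and we can take $\beta=1-1/\alpha$. Its contribution is at most $Ct_0^{1/\alpha-\gamma}$. These bounds are summable because $\gamma<1/\alpha$.

*Part 2.* Constants now depend on $\delta$. Only finitely many cores meet $[\delta/4,\max f]$, and their lists $\mathcal Z$ contain boundedly many points in total. Put $h:=C_3\log n/n$ with $C_3$ large.

We first show that only boundedly many eigenvalues satisfy
$$
\operatorname{Re}\lambda\ge\delta/2,\qquad\operatorname{dist}(\lambda,\mathcal R)\ge2h.\tag{5.4}
$$
By (5.3) and conjugation, it suffices to count those in $\mathcal D\cap\{|z-t_0|\le r/4\}$ for each of these cells.

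By (4.2) and (5.2), we have $|\Delta-D|<|D|$ at every $z\in\mathcal D$ with
$$
|z-t_0|\le r/2,\qquad\operatorname{dist}(z,\mathcal R)\ge h,\qquad\operatorname{dist}(z,\mathcal Z)\ge n^{-2}.
$$
So each eigenvalue to be counted lies in a component of $\{\operatorname{dist}(z,\mathcal Z)<n^{-2}\}$. Such a component has diameter $O(n^{-2})$, so the inequality holds on its boundary. By Rouché's theorem, $\Delta$ and $D$ have equally many zeros in it. By (5.1), their total number is bounded.

Next we locate the real parts. Given $a\ge1$, call $t\in[\delta/4,\max f]$ *good* if Lemma 5.1 applies to it, $\operatorname{dist}(t,\Sigma)\ge2ah$, and $|t-\operatorname{Re}z'|\ge1/n$ for all listed points $z'$. For good $t$ we have $\Lambda(t)\le C\log n$ and $h(t)\le h$. Moreover, $\varrho\asymp\varrho(t)$ on $[t-ah,t+ah]$, with constants independent of $a$.

Hence $|\xi(t)|\le Cnh\varrho(t)$, whereas each of $[t-ah,t)$ and $(t,t+ah]$ contains at least $c\,a\,nh\varrho(t)-C$ samples. For a large fixed $a$ and every good $t$, it follows that
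$$
f_j^*<t-ah\ \Rightarrow\ \operatorname{Re}\lambda_j<t,\qquad f_j^*>t+ah\ \Rightarrow\ \operatorname{Re}\lambda_j>t.
$$
Every subinterval of $[\delta/4,\max f]$ of length $Ch$ contains a good point. Therefore, if $f_j^*\ge\delta$, then $\operatorname{Re}\lambda_j\ge f_j^*-Ch\ge\delta/2$. Likewise, $\operatorname{Re}\lambda_j\le f_j^*+Ch$ unless $f_j^*\ge\max f-Ch$.

Discard the eigenvalues satisfying (5.4). The remaining ones with $f_j^*\ge\delta$ have $|\operatorname{Im}\lambda_j|\le2h$ and $\operatorname{Re}\lambda_j\le\max f+2h$. In every case, $|\lambda_j-f_j^*|\le Ch$. ∎

**Corollary 5.3.** *For all $p\ge2$ and $\alpha\in(1,2)$,*
$$
\sup_{\operatorname{Lip}(\Phi)\le1}\Big|\frac1N\sum_{j=1}^N\Phi(\lambda_j)-\frac1{2\pi}\int_{-\pi}^\pi\Phi(f(\theta))\,d\theta\Big|\asymp\frac1n.
$$

*Proof.* The upper bound follows from Theorem 5.2 and the Riemann sum error for the Lipschitz function $\Phi\circ f$. For the lower bound, take $\Phi(z)=\min_j|z-\lambda_j|$. The sum vanishes, while the integral term equals $\int_{\mathcal R}\Phi\varrho\ge c\int_{\mathcal R}\Phi\ge c/N$. ∎

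By density of Lipschitz functions, Corollary 5.3 contains (1.2).

**Remark 5.4.** A trace norm bound on the perturbation, which is what [1] uses, is not enough for part 1 of Theorem 5.2; compare [24]. Consider the nilpotent matrix whose entries above the diagonal equal $\mathrm i/N$, with all other entries zero. It differs from its Hermitian part by a matrix of trace norm at most $1$. Yet the eigenvalues $\frac1{2N}\cot\frac{(2j-1)\pi}{2N}$ of the Hermitian part have absolute sum of order $\log N$.

## 6. Invertibility and conditioning

Theorem 5.2 does not resolve the smallest eigenvalues. For these we use the energy norm $\|v\|_{\mathcal E}^2:=v^TTv$.

Write $f=|2\sin(\theta/2)|^\alpha g$. By Section 3, $g$ is positive and Lipschitz. Let $Y$ be the infinite lower triangular Toeplitz matrix generated by $(1-z)^{-\alpha/2}$. Its $k$-th subdiagonal is $O((k+1)^{\alpha/2-1})$. For finitely supported $v$ and $y=Y^{-1}v$, we have
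$$
\|v\|_{\mathcal E}^2=y^TT(g)y\asymp\|y\|_2^2,
$$
where $T(g)$ is the infinite Toeplitz matrix generated by $g$. Such $y$ are dense in $\ell^2$, because $(1-z)^{\alpha/2}$ is an outer function. The completion of the finitely supported sequences is thus $\mathcal E=Y\ell^2$, and $T$ is an isomorphism from $\mathcal E$ onto its dual $\mathcal E'$.

Set $v_0=0$. The Cauchy–Schwarz inequality and the bound $\int_{-\pi}^\pi|e^{\mathrm ij\theta}-1|^2|\theta|^{-\alpha}d\theta\le Cj^{\alpha-1}$ give
$$
|v_j|=|v_j-v_0|\le Cj^{(\alpha-1)/2}\|v\|_{\mathcal E}.
$$
So the columns of $U$ and $V$ belong to $\mathcal E'$. On $\mathbb R^N$, the flip $J$ preserves the energy norm. Writing $\langle j\rangle:=\min(j,M-j)$, and $\|\cdot\|_{\mathcal E'}$ also for the dual norm on $\mathbb R^N$, we obtain
$$
\|v\|_\infty\le Cn^{\frac{\alpha-1}2}\|v\|_{\mathcal E},\qquad\|v\|_2\le Cn^{\frac\alpha2}\|v\|_{\mathcal E},\qquad\|v\|_{\mathcal E'}\le C\sum_j\langle j\rangle^{\frac{\alpha-1}2}|v_j|.\tag{6.1}
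$$

Define
$$
d_p(\alpha):=\det(I+V^TT^{-1}U),\qquad\mathcal X_p:=\{\alpha\in(1,2):d_p(\alpha)=0\}.
$$
This is a determinant of order $2p-2$. It vanishes exactly when $B_\infty v=0$ has a nonzero solution in $\mathcal E$. All of this remains valid at $\alpha=2$, where (2.3) gives $Lb_j(\eta_i)=-b_j''(\eta_i)$.

**Lemma 6.1.** *For every $p\ge2$, we have $d_p(2)\ne0$.*

*Proof.* Let $v\in\mathcal E$ solve $B_\infty v=0$ for $\alpha=2$. The first differences of $v$ are square summable. Put $u:=\sum_{j\ge1}v_jb_j$. On $(0,\infty)$,
$$
w:=u''=\sum_{j\ge1}y_j\beta_j,\qquad y\in\ell^2,\qquad w(\eta_i)=0\quad(i\ge1),
$$
where $\beta_j$ is the B-spline of degree $p-2$ with knots $(j-p+1)_+,\dots,j$. The point $\eta_j$ is the mean of these knots, so it is interior to the support of $\beta_j$.

It suffices to show that $w=0$. Indeed, then $u$ is linear and $v_j$ is proportional to $\eta_j$, so square summability of the differences forces $v=0$. For $p=2$, the function $w$ is piecewise constant and vanishes at the midpoints, so $w=0$. Let $p\ge3$ and suppose that $w\ne0$.

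The matrix $\mathcal H:=[\beta_j(\eta_i)]_{i,j\ge p}$ is Toeplitz with a strictly positive symbol. Hence $\mathcal H$ and its finite sections have uniformly bounded inverses in $\ell^2$.

The spline $w$ cannot vanish on a knot interval $[l,l+1]$. If it did, then $y_{l+1}=\dots=y_{l+p-1}=0$. The coefficients with $j\le l$ would vanish by the Schoenberg–Whitney theorem, and those with $j\ge l+p$ by positive definiteness of $\mathcal H$. We can therefore choose $\zeta_i\in(\eta_i,\eta_{i+1})$ with $w(\zeta_i)\ne0$ for $1\le i\le p-1$. We may assume $w(\zeta_{p-1})>0$.

For $k>p$, determine $z_p,\dots,z_k$ so that
$$
w_k:=\sum_{j\le k}y_j\beta_j+\sum_{j=p}^kz_j\beta_j\quad\text{satisfies}\quad w_k(\eta_i)=\frac{(-1)^{i-p+1}}k,\qquad p\le i\le k.
$$
Since $w(\eta_i)=0$, we have $\|z\|_2\le C(\|(y_j)_{j>k}\|_2+k^{-1/2})$. Thus $w_k\to w$ uniformly.

For large $k$, the derivative $w_k'$ changes sign in each interval $(\eta_i,\eta_{i+1})$ with $1\le i\le p-2$. Moreover, $w_k(k)=0$, and the values of $w_k$ at the $k-p+4$ points
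$$
\eta_{p-1},\ \zeta_{p-1},\ \eta_p,\ \dots,\ \eta_k,\ k
$$
alternately rise and fall. This gives $k-p+2$ further sign changes, hence at least $k$ in total. But $w_k'$ is a combination of $k$ B-splines of degree $p-3$, so it has at most $k-1$ sign changes. This is a contradiction. ∎

**Proposition 6.2.** *For every $p\ge2$, the set $\mathcal X_p$ is finite.*

*Proof.* We have
$$
V^TT^{-1}U=(Y^TV)^T\,T(g)^{-1}\,Y^TU.\tag{6.2}
$$
By the formulas of Section 3, $g$ depends holomorphically on $\alpha$ near $[1,2]$, in the maximum norm, and is strictly positive for $\alpha\in[1,2]$. So $T(g)^{-1}$ is holomorphic in a complex neighborhood of $[1,2]$.

By (2.3), the entries of $(\alpha-1)U$ and $(\alpha-1)V$ are holomorphic there. Here we use that a collocation point can be a knot only for $p\ge3$, and that the corresponding term then vanishes identically. By (2.2), these entries are $O(i^{-1-a})$, locally uniformly in $\alpha$, where $a:=\operatorname{Re}\alpha$. For any such column $v$,
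$$
|(Y^Tv)_k|\le C\sum_{l\ge0}(l+1)^{a/2-1}(k+l)^{-1-a}\le Ck^{-1-a/2}.\tag{6.3}
$$
Thus $Y^Tv$ is holomorphic with values in $\ell^2$. By (6.2), $d_p$ is meromorphic in a connected neighborhood of $[1,2]$. By Lemma 6.1 it is not identically zero, so it has finitely many zeros in $[1,2]$. ∎

**Proposition 6.3.** *The sets $\mathcal X_2$ and $\mathcal X_3$ are empty.*

*Proof.* Let $v\in\mathcal E$ solve $B_\infty v=0$. Then
$$
v=-Y\,T(g)^{-1}\,Y^TU\,(V^Tv).
$$
The columns of $Y^TU$ are in $\ell^1$ by (6.3). The function $g$ is positive and has an absolutely convergent Fourier series, so $T(g)$ is invertible on $\ell^1$ by Krein's theorem [25]. The subdiagonals of $Y$ tend to zero, and hence $v_i\to0$.

We show that $B_\infty$ has positive row sums and nonpositive off-diagonal entries. Evaluating $B_\infty v$ at an index where $|v_i|$ is maximal then gives $v=0$.

The row sums are $L\chi(\eta_i)$, where $\chi:=\sum_{j\ge1}b_j$ equals $1-(1-x)_+^p$ on $[0,\infty)$. This function is concave on $[0,\infty)$ and bounded by $1$, and $\chi(\eta_i)\ge\chi(1/p)>1/2$. So the integrand in (2.1) is nonnegative for $y\le\eta_i$ and positive for $y>\eta_i$.

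For $i\ne j$, put $x=\eta_i$, $b=b_j$ and $\psi(y):=b(x+y)+b(x-y)-2b(x)$. We need $\int_0^\infty\psi(y)y^{-1-\alpha}dy\ge0$. This is clear if $b(x)=0$. Since $\psi\ge-2b(x)$ and $\alpha>1$, it also holds whenever, for some $a>0$,
$$
\psi\ge0\ \text{ on }[0,a]\qquad\text{and}\qquad I_a:=\int_0^a\frac{\psi(y)}{y^2}\,dy\ge\frac{2b(x)}a.
$$
For $p=2$, the points are $\eta_i=i-\frac12$. For $p=3$, they are $\frac13,1,2,\dots$, and on $[0,1]$
$$
b_1=3x-\tfrac92x^2+\tfrac74x^3,\qquad b_2=\tfrac32x^2-\tfrac{11}{12}x^3,\qquad b_3=\tfrac16x^3.
$$
The following table covers all cases with $b(x)>0$ but one.

| $p$ | entry | $a$ | $\psi$ on $[0,a]$ | $I_a$ | $2b(x)/a$ |
|---|---|---|---|---|---|
| 2 | $i=j\pm1$ | $1/2$ | $y^2$ | $1/2$ | $1/2$ |
| 3 | $j\ge3$, $i=j\pm1$ | $1$ | $y^2-\frac23y^3$ | $2/3$ | $1/3$ |
| 3 | $b_2$ at $2$ | $1$ | $y^2-\frac34y^3$ | $5/8$ | $1/3$ |
| 3 | $b_3$ at $1/3$ | $1/3$ | $\frac13y^2$ | $1/9$ | $1/27$ |
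| 3 | $b_2$ at $1/3$ | $2/3$ | $\frac76y^2$ up to $\frac13$, then $\ge\frac7{54}$ | $\ge7/12$ | $43/108$ |

The remaining case is $b_1$ at $x=1$ for $p=3$. There $\psi=\frac32y^2-2y^3$ on $[0,1]$ and $\psi=-\frac12$ afterwards, so
$$
\int_0^\infty\frac{\psi(y)}{y^{1+\alpha}}\,dy=\frac{3(\alpha-1)}{\alpha(2-\alpha)(3-\alpha)}>0.\qquad∎
$$

We now return to the finite matrices.

**Lemma 6.4.** *If $\alpha\notin\mathcal X_p$, then $B_n$ is invertible for large $n$, and*
$$
\|B_n^{-1}v\|_{\mathcal E}\le C\|v\|_{\mathcal E'}\quad(v\in\mathbb R^N),\qquad\|B_n^{-1}-T_N^{-1}\|_2=o(n^\alpha).
$$

*Proof.* Let $v,v'$ be columns of $U$ or $V$. The vector $T_N^{-1}Pv$ is the orthogonal projection of $T^{-1}v$ onto $\mathbb R^N$ in $\mathcal E$, so it converges to $T^{-1}v$. Given $\epsilon>0$, there is therefore a fixed finitely supported $y$ with $\|T_N^{-1}Pv-y\|_{\mathcal E}\le\epsilon$ for large $n$. By (6.1),
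$$
|(JPv')^TT_N^{-1}Pv|\le C\epsilon+|(JPv')^Ty|,\qquad\|T_N^{-1}Pv\|_2\le C\epsilon n^{\alpha/2}+\|y\|_2.
$$
As $v'_i\to0$ and $\epsilon$ is arbitrary, the left-hand sides are $o(1)$ and $o(n^{\alpha/2})$, respectively.

It follows that $X_n:=I+V_n^TT_N^{-1}U_n$ tends to the direct sum of two copies of the invertible matrix $I+V^TT^{-1}U$. The Woodbury formula
$$
(T_N+U_nV_n^T)^{-1}=T_N^{-1}-(T_N^{-1}U_n)X_n^{-1}(T_N^{-1}V_n)^T
$$
gives both assertions for $B_n-Z_n$. Finally, $Z_n$ has norm $O(n^{-1-\alpha})$ from $\mathcal E$ to $\mathcal E'$. A Neumann series and (6.1) complete the proof. ∎

**Theorem 6.5.** *For each $p\ge2$ the set $\mathcal X_p$ is finite, and it is empty for $p=2,3$. If $\alpha\in(1,2)\setminus\mathcal X_p$, then $A_n$ is invertible for large $n$, and*
$$
\|A_n^{-1}\|_2\to\mu_1^{-1},\qquad\|A_n\|_2\,\|A_n^{-1}\|_2\asymp n^\alpha.
$$
*Moreover, for each fixed $j$, the $j$-th eigenvalue of $A_n$ in order of increasing modulus tends to $\mu_j$.*

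*Proof.* The first sentence restates Propositions 6.2 and 6.3. By Lemma 6.4, $A_n^{-1}$ is within $o(1)$, in the spectral norm, of the symmetric matrix $n^{-\alpha}T_N^{-1}$. The limits follow from Theorem 2.2, the Bauer–Fike theorem, and continuity of the eigenvalues along the segment joining the two matrices. Finally,
$$
0<\hat f_0\le\|B_n\|_2\le\max f+\|K\|_{1,*}\le C.\qquad∎
$$

## 7. Approximation order

Recall that $m=p+1$ for odd $p$ and $m=p+2$ for even $p$. In this section constants may depend on $u$. We begin with consistency.

**Lemma 7.1.** *Let $u\in C^m[0,1]$ vanish at $0$ and $1$, and let $\tilde u:=u(\cdot/n)$, extended by zero. There are splines $\Pi_n\in\operatorname{span}\{b_1,\dots,b_N\}$ and a constant $\ell_m\ne0$ such that $\|\tilde u-\Pi_n\|_\infty\le Cn^{-p-1}$ and, uniformly in $i$,*
$$
L(\tilde u-\Pi_n)(\eta_i)=n^{-m}\big(\ell_mu^{(m)}(\eta_i/n)+o(1)\big)+O(n^{-p-1}\langle i\rangle^{-\alpha}).\tag{7.1}
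$$

*Proof.* Choose a real even trigonometric polynomial $a(\theta)=\sum_ka_ke^{\mathrm ik\theta}$ with $a\hat\phi=1+O(\theta^{p+1})$. The standard quasi-interpolant
$$
Qw:=\sum_{j\in\mathbb Z}\Big(\sum_ka_kw(j+k)\Big)\phi(\cdot-j)
$$
reproduces polynomials of degree $p$. Hence, almost everywhere,
$$
|(w-Qw)(x)|+|(w-Qw)''(x)|\le C\max_{|y-x|\le C}|w^{(p+1)}(y)|.\tag{7.2}
$$
Put $\ell(w):=L(w-Qw)(0)$. This functional vanishes on polynomials of degree $p$ and on odd functions, so it vanishes on all polynomials of degree less than $m$. By (2.1) and (7.2),
$$
|\ell(w)|\le C\int_1^\infty\max_{|x|\le Cy}|w^{(p+1)}(x)|\,y^{-1-\alpha}\,dy.
$$
Since $m-p-1\le1<\alpha$, the number $\ell_m:=\ell(x^m/m!)$ is finite.

Let $w$ have a bounded, uniformly continuous $m$-th derivative, with modulus of continuity $\omega$. Apply the last bound to the remainder of the Taylor expansion of degree $m$ of $w(x_0+\theta\,\cdot)$. The result is at most $C\theta^m\int_1^\infty\omega(C\theta y)y^{-\alpha}dy$. Dominated convergence gives, uniformly in $x_0$,
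$$
\ell\big(w(x_0+\theta\,\cdot)\big)=\theta^m\big(\ell_mw^{(m)}(x_0)+o(1)\big),\qquad\theta\to0^+.\tag{7.3}
$$
For $w=\cos$ and $x_0=0$, the left-hand side is $\theta^\alpha-a(\theta)f(\theta)$. By (3.1) and $p+1+\alpha>m$, this equals $-\kappa\theta^m+o(\theta^m)$. Thus $\ell_m\ne0$.

Extend $u$ to a compactly supported $w\in C^m(\mathbb R)$. Let $q_n$ be the quasi-interpolant of $w(\cdot/n)$, with the grid $\mathbb Z$ shifted to $\{\bar\eta_j\}$, and put $e:=w(\cdot/n)-q_n$. Then $e$ and $e''$ are $O(n^{-p-1})$. Define
$$
\Pi_n:=q_n-q_n(0)b_0-q_n(n)b_M\quad\text{on }[0,n].
$$
This spline vanishes at both ends, and $q_n(0)$, $q_n(n)$ are $O(n^{-p-1})$.

Write $\tilde u-\Pi_n=e+\tilde e$ on $\mathbb R$. The function $\tilde e$ is $O(n^{-p-1})$ and vanishes on $[1,n-1]$, and $\tilde e''=O(n^{-p-1})$ in $(0,n)$. The collocation points are at distance at least $1/p$ from the boundary, so (2.1) gives
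$$
L\tilde e(\eta_i)=O(n^{-p-1}\langle i\rangle^{-\alpha}).
$$
If $\eta_i=\bar\eta_i$, then $Le(\eta_i)$ is given by (7.3) with $\theta=1/n$. Otherwise $\langle i\rangle<p$ and $Le(\eta_i)=O(n^{-p-1})$. In both cases (7.1) follows. ∎

**Theorem 7.2.** *Let $p\ge2$ and $\alpha\in(1,2)\setminus\mathcal X_p$. Suppose that the solution $u$ of (1.1) belongs to $C^m[0,1]$. For large $n$ the collocation solution $u_n$ exists, is unique, and satisfies*
$$
\|u-u_n\|_{L^\infty(0,1)}\le Cn^{\alpha-m}=\begin{cases}Cn^{-(p+2-\alpha)},&p\text{ even},\\[2pt] Cn^{-(p+1-\alpha)},&p\text{ odd}.\end{cases}
$$
*If $u$ is not a polynomial of degree less than $m$, then also $\|u-u_n\|_{L^\infty(0,1)}\ge cn^{\alpha-m}$ for large $n$.*

*Proof.* Existence and uniqueness follow from Lemma 6.4. Write $u_n(\cdot/n)-\Pi_n=\sum_jy_jb_j$. Then $B_ny=v$, where $v_i$ is the quantity in (7.1). Since $n^{-p-1}=o(n^{\alpha-m})$, it suffices to prove both bounds for $\|y\|_\infty$.

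The series $\sum_ii^{-(\alpha+1)/2}$ converges, so (6.1) and (7.1) give
$$
\|v\|_{\mathcal E'}\le C\big(n^{(\alpha+1)/2-m}+n^{-p-1}\big)\le Cn^{(\alpha+1)/2-m}.
$$
By (6.1) and Lemma 6.4, $\|y\|_\infty\le Cn^{(\alpha-1)/2}\|v\|_{\mathcal E'}\le Cn^{\alpha-m}$.

For the lower bound, choose $\chi\in C_c^\infty(0,1)$ with $\int\chi u^{(m)}\ne0$, and put $\chi_i:=\chi(\bar\eta_i/n)$. Where $\chi_i\ne0$ we have $\langle i\rangle\asymp n$, so the last term in (7.1) is $o(n^{-m})$. Hence
$$
\Big|\sum_i\chi_iv_i\Big|\ge cn^{1-m}.
$$
The coefficients $\hat f_k$ are even, have sum $f(0)=0$, and are $O(|k|^{-1-\alpha})$. So, for $p\le j\le n-1$,
$$
\Big|\sum_i\chi_i(B_n)_{ij}\Big|\le C\sum_{k\ge1}k^{-1-\alpha}\min(k^2/n^2,1)\le Cn^{-\alpha}.
$$
For the other $j$, the same bound follows from (2.2). Summing over $j$ gives $cn^{1-m}\le Cn^{1-\alpha}\|y\|_\infty$. ∎

## 8. Conclusion and open questions

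For every $p\ge2$ and $\alpha\in(1,2)$, the samples of the symbol approximate the whole spectrum of $n^{-\alpha}A_n$ with bounded total error. This gives the distribution theorem of [1] its optimal rate for Lipschitz test functions. We also determined the order of the condition number and, for solutions in $C^m[0,1]$, the exact approximation order. These last two results hold for every $\alpha\in(1,2)$ when $p=2,3$, and for all but finitely many $\alpha$ in each higher degree.

Three questions remain open here. The first is whether $\mathcal X_p$ is empty for $p\ge4$, which for each degree concerns the single function $d_p$. The second is whether part 2 of Theorem 5.2 holds with $\delta=0$ or without the logarithm. The third concerns solutions that behave like $x^{\alpha/2}$ at the boundary, as is typical for smooth source terms. Theorem 7.2 does not cover them, and graded knot sequences are the natural setting for their study.
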